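\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{model}{Model}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fro}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{A Counting Proof of Robust Nonnegative Recovery from Mixtures of Rank-One Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $s$-sparse nonnegative weights from a noisy mixture of $N$ outer products of subgaussian vectors in $\C^n$. Jaensch and Jung showed that nonnegative least squares solves this problem, without tuning, for $s$ up to order $n^2/\log^2(eN/n^2)$. Their proof rests on a restricted isometry theorem for heavy-tailed columns and on concentration of fourth order polynomials. We give a short proof of the full result that needs neither. The main step is a union bound over integer vectors, whose entries are added one at a time in decreasing order of modulus. Maurey's sampling argument then yields the nullspace property. The only result quoted without proof is the Hanson--Wright inequality.
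\end{abstract}

\section{Introduction}

Convex programs for compressed sensing usually have a parameter that must be matched to the noise level \cite{FR}. For nonnegative signals this can often be avoided. If some linear combination of the measurements gives positive weight to every coordinate, then the data already control the $\ell^1$-norm of the signal, and it is enough to minimize the residual. See \cite{SH} and, for a formulation through the nullspace property, \cite{KJ}.

Jaensch and Jung \cite{JJ} applied this principle to mixtures of random rank-one $n\times n$ matrices and reached a sparsity of almost $n^2$. Closely related are \cite{HJC,FHJC}, for vectors on the sphere, and \cite{FJ}, for real vectors. All of these works delegate the main difficulty to the theorem of Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT11} on the restricted isometry property (RIP) for independent subexponential columns. That theorem is proved by decoupling and by approximation with nets on a sequence of scales. The recent chaining bound \cite[Theorem 1.2]{DHUW} does not replace it: it involves the $\gamma_1$-functional of the $s$-sparse unit vectors, which is at least of order $s$, and so it stops at $s\lesssim n$ here. The proof in \cite{JJ} also uses polynomial concentration \cite{GSS} for the column norms, and two theorems from \cite{FR} to pass from the RIP to the nullspace property and on to error bounds.

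This note proves both main theorems of \cite{JJ} without these tools. It relies on three observations.
\begin{enumerate}
\item Maurey's sampling argument produces vectors that are not only sparse but have integer entries. A lower bound for the measurement map is therefore needed only on a finite set, which is easy to count.
\item This set is closed under deleting the smallest nonzero entry. A single union bound thus controls all partial sums, and summation by parts gives the lower bound. There are no nets, no decoupling and no splitting into scales.
\item The traceless part of $aa^*$ has Frobenius norm exactly $\sqrt{1-1/n}\,\|a\|_2^2$. Removing the trace, where \cite{JJ} removes the diagonal, avoids fourth order concentration.
\end{enumerate}

Several ingredients are borrowed. Maurey's argument \cite{Pis} was used to transfer lower bounds from sparse to arbitrary vectors by Oliveira \cite{Oli} and by Lecu\'e and Mendelson \cite[Lemma 2.7]{LM}. Sorting coefficients by size, and testing columns against sums that are independent of them, are ideas from Bourgain \cite{Bou} and from \cite{ALPT10,ALPT11}. The use of the Hanson--Wright inequality for the marginals of $aa^*$ follows \cite{FJ,JJ}. The contribution here is the proof of Proposition~\ref{prop:int}, which takes the place of the theorem of \cite{ALPT11}.

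\section{Main Results}

Let $\A:\R^N\to\C^{n\times n}$ be linear. Given an observation $Y=\A(x)+E$ of a vector $x\geq0$, consider any
\begin{equation}\label{eq:prog}
x^\sharp\in\arg\min_{z\geq0}\|\A(z)-Y\|,
\end{equation}
where $\|\cdot\|$ is a norm on $\C^{n\times n}$. For the Frobenius norm $\|\cdot\|_\fro$ this is nonnegative least squares (NNLS). The adjoint $\A^*$ and the dual norm $\|\cdot\|^\circ$ refer to the real inner product $\langle X,Z\rangle=\re\tr(X^*Z)$, and $\|\cdot\|_o$ is the operator norm. For $S\subseteq[N]=\{1,\dots,N\}$, the vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. Throughout, $s$ is a positive integer and $\sigma_s(x)_1=\min_{|S|\leq s}\|x_{S^c}\|_1$.

\begin{defi}
Let $q\in[1,\infty)$. The map $\A$ has the \emph{$\ell^q$-robust nullspace property} ($\ell^q$-NSP) of order $s$ for $\|\cdot\|$, with parameters $\rho\in[0,1)$ and $\tau>0$, if
\[
\|v_S\|_q\leq\frac{\rho}{s^{1-1/q}}\|v_{S^c}\|_1+\tau\|\A(v)\|
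\qquad\text{whenever } v\in\R^N,\ |S|\leq s.
\]
\end{defi}

\begin{defi}
The map $\A$ meets the \emph{$\mathcal M^+$-criterion} with $T\in\C^{n\times n}$ if all entries of $w=\A^*(T)$ are positive. In this case put $\kappa=\max_iw_i/\min_iw_i$ and $\theta=\|T\|^\circ/\max_iw_i$.
\end{defi}

The first result is deterministic.

\begin{thm}[cf.\ {\cite[Theorem 1]{JJ}}]\label{thm:det}
Suppose that $\A$ has both properties above and that $\kappa\rho<1$. Then for all $x\geq0$, all $E$ and all $p\in[1,q]$,
\[
\|x^\sharp-x\|_p\leq\frac{C'\kappa\,\sigma_s(x)_1}{s^{1-1/p}}
+\frac{D'\kappa}{s^{1/q-1/p}}\Big(\tau+\frac{\theta}{s^{1-1/q}}\Big)\|E\|,
\]
where $C'=2(1+2\rho)/(1-\kappa\rho)$ and $D'=6/(1-\kappa\rho)$.
\end{thm}

In \cite{JJ} the numerators of $C'$ and $D'$ are $2(1+\kappa\rho)^2$ and $2(3+\kappa\rho)$, which are at least as large. The proof is in Section~\ref{sec:det}. The second result concerns the following random map. Recall that $\|g\|_{\psi_2}=\inf\{t>0:\Ex\exp(g^2/t^2)\leq2\}$.

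\begin{model}\label{model}
The real and imaginary parts of the entries of $a_1,\dots,a_N\in\C^n$ are independent, with mean $0$, variance $1/2$ and subgaussian norm at most $\psi_2$, where $\psi_2\geq1$. The measurement map is $\A(x)=\sum_{i=1}^Nx_ia_ia_i^*$.
\end{model}

\begin{thm}[cf.\ {\cite[Theorem 2]{JJ}}]\label{thm:main}
There is an absolute constant $c_0\in(0,1)$ such that the following holds with $\alpha=c_0\psi_2^{-4}$. Let $\A$ follow Model~\ref{model} with $n\geq2$, put $m=2n(n-1)$, and suppose that
\begin{equation}\label{eq:hyp}
N\geq m,\qquad \log N\leq\alpha n,\qquad
s\leq\alpha m\log^{-2}\Big(\frac{eN}{\alpha m}\Big).
\end{equation}
Then with probability at least $1-3e^{-\alpha n}$, simultaneously for all $x\geq0$, $E\in\C^{n\times n}$ and $p\in[1,2]$, every NNLS solution satisfies
\begin{equation}\label{eq:main}
\|x^\sharp-x\|_p\leq\frac{6\,\sigma_s(x)_1}{s^{1-1/p}}
+\frac{12\big(\frac94+\sqrt{n/s}\big)}{s^{1/2-1/p}}\,\frac{\|E\|_\fro}{n}.
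\end{equation}
\end{thm}

Section~\ref{sec:rand} contains the proof. The constants $6$, $12$ and $9/4$ replace $11.36$, $15.55$ and $3.07$ in \cite{JJ}. Since $\log(eN/(\alpha m))\leq\log(e/\alpha)\log(eN/m)$, the conditions on $n$ and $s$ say that $n\gtrsim\log N$ and $s\lesssim m\log^{-2}(eN/m)$, with constants depending only on $\psi_2$. The sparsity condition in \eqref{eq:hyp} has the same form as the one used in the proof in \cite{JJ}. The statement there abbreviates it to $s\lesssim m\log^{-2}(N/m)$. This is equivalent for $N\geq2m$, while near $N=m$ the factor $e$ must be understood, because $\A$ has a kernel once $N>n^2$.

\subsection{Motivating Application}

In multi-antenna activity detection \cite{HJC,FHJC}, device $i$ sends the sequence $a_i$ and is received with power $x_i$, which is zero if the device is silent. Under uncorrelated fading, the noiseless signal at each antenna has covariance $\A(x)$, and $Y$ is the sample covariance over the antennas. The sampling error $E$ depends on the unknown $x$, so a method that needs no bound on $E$ is useful. By Theorem~\ref{thm:main}, sequences of length $n$ can serve almost $n^2$ active devices.

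\section{Generic Recovery from the Nullspace Property}\label{sec:det}

As in \cite{KJ,JJ}, the functional $\langle w,\cdot\rangle$ plays the role of an $\ell^1$ penalty. We apply it directly to the error vector.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Scale $T$ so that $\max_iw_i=1$. Then $1/\kappa\leq w_i\leq1$ and $\|T\|^\circ=\theta$. Choose $S$ with $|S|\leq s$ and $\|x_{S^c}\|_1=\sigma:=\sigma_s(x)_1$, and put
\[
v=x^\sharp-x,\qquad r=\|\A(v)\|,\qquad B=\|v_{S^c}\|_1,\qquad \tau'=s^{1-1/q}\tau.
\]
Since $x$ is feasible in \eqref{eq:prog}, we have $r\leq2\|E\|$. H\"older's inequality and the NSP give
\begin{equation}\label{eq:holder}
s^{1-1/p}\|v_R\|_p\leq\rho\|v_{R^c}\|_1+\tau'r
\qquad(|R|\leq s,\ 1\leq p\leq q).
\end{equation}
In particular $\|v_S\|_1\leq\rho B+\tau'r$. Nonnegativity gives $|v_i|\leq v_i+2x_i$, and $\langle w,v\rangle=\langle T,\A(v)\rangle\leq\theta r$. Hence
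\[
\frac B\kappa\leq\sum_{i\notin S}w_i(v_i+2x_i)
\leq\theta r+\|v_S\|_1+2\sigma
\leq\rho B+2\sigma+(\tau'+\theta)r,
\]
that is, $B\leq\frac{\kappa}{1-\kappa\rho}\big(2\sigma+(\tau'+\theta)r\big)$.

Now let $R$ index the $\min\{s,N\}$ largest entries of $v$ in modulus. Then $\|v_{R^c}\|_1\leq B$. Also $\|v_{R^c}\|_\infty\leq\|v\|_1/s$, so $s^{1-1/p}\|v_{R^c}\|_p\leq\|v\|_1\leq(1+\rho)B+\tau'r$. Adding \eqref{eq:holder} yields
\[
s^{1-1/p}\|v\|_p\leq(1+2\rho)B+2\tau'r
\leq\frac{\kappa}{1-\kappa\rho}\Big(2(1+2\rho)\sigma+3(\tau'+\theta)r\Big),
\]
where we used $\kappa(1+2\rho)+2(1-\kappa\rho)=\kappa+2\leq3\kappa$. It remains to insert $r\leq2\|E\|$.
\end{proof}

\section{The Subgaussian Rank-One Model}\label{sec:rand}

The distribution of the $a_i$ enters only through the Hanson--Wright inequality. In the form recalled in the Appendix, it gives an absolute constant $c\in(0,1]$ such that
\begin{equation}\label{eq:hw}
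\Prob\big[\,|a_i^*Za_i-\tr Z|>\psi_2^2t\,\big]
\leq2\exp\Big(-c\min\Big\{\frac{t^2}{\|Z\|_\fro^2},\frac{t}{\|Z\|_o}\Big\}\Big)
\end{equation}
for all Hermitian $Z\neq0$ and $t\geq0$. For Model~\ref{model} we fix
\[
K=7\psi_2^2/c,\qquad \alpha=(4000K)^{-2}.
\]

\subsection{The $\mathcal M^+$-Criterion}

We take $T=\Id_n$, so that $w_i=\|a_i\|_2^2$.

\begin{lem}\label{lem:norm}
If $\log N\leq\alpha n$, then with probability at least $1-2e^{-\alpha n}$,
\begin{equation}\label{eq:norm}
0.9\,n\leq\|a_i\|_2^2\leq1.1\,n\qquad\text{for all } i\in[N].
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:hw} with $Z=\Id_n$ and $t=n/(10\psi_2^2)$, each index fails with probability at most $2\exp(-cn/(100\psi_2^4))\leq2e^{-2\alpha n}$. There are $N\leq e^{\alpha n}$ indices.
\end{proof}

\subsection{The Nullspace Property}

In the next two statements, $X_1,\dots,X_N$ are vectors in a real Euclidean space $H$ with norm $\|\cdot\|$, and $k\in[N]$. We write
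\[
\Phi v=\sum_{i=1}^Nv_iX_i,\qquad G_k=\{z\in\mathbb Z^N:\|z\|_1\leq k\}.
\]
The central step shows that, for coefficients in $G_k$, independent subexponential vectors nearly obey the theorem of Pythagoras.

\begin{prop}\label{prop:int}
Let the $X_i$ be independent, with $\Ex\exp(|\langle X_i,U\rangle|/K)\leq2$ for all $i$ and all unit vectors $U\in H$. For $t>0$ put $\Delta=2K\big(t+5\sqrt k\log(3N/k)\big)$. Then with probability at least $1-e^{-t}$,
\[
\Big|\,\|\Phi z\|-\Big(\sum_iz_i^2\|X_i\|^2\Big)^{1/2}\Big|\leq\Delta\|z\|_2
\qquad\text{for all } z\in G_k.
\]
\end{prop}

\begin{proof}
For nonzero $z\in G_k$, list the support as $i_1,\dots,i_j$ so that the moduli $y_l=|z_{i_l}|$ are nonincreasing, breaking ties by increasing index. Define
\[
V_l=\sum_{h\leq l}z_{i_h}X_{i_h},\qquad
\xi_l=\frac{|\langle X_{i_l},V_{l-1}\rangle|}{K\|V_{l-1}\|},\qquad
b_l=2\log\frac{3N}{l},
\]
with $V_0=0$, and with $\xi_l=0$ whenever $V_{l-1}=0$.

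\emph{Step 1: adding one column at a time.} Put $d_l=y_l\|X_{i_l}\|$. Expanding the square gives
\[
\big|\,\|V_l\|^2-(\|V_{l-1}\|^2+d_l^2)\big|=2Ky_l\xi_l\|V_{l-1}\|.
\]
Divide by $\|V_l\|+(\|V_{l-1}\|^2+d_l^2)^{1/2}\geq\|V_{l-1}\|$ to get
\[
\big|\,\|V_l\|-(\|V_{l-1}\|^2+d_l^2)^{1/2}\big|\leq2Ky_l\xi_l,
\]
which also holds if $V_{l-1}=0$. The map $r\mapsto(r^2+d_l^2)^{1/2}$ is $1$-Lipschitz, so induction on $l$ yields
\begin{equation}\label{eq:pyth}
\big|\,\|\Phi z\|-(d_1^2+\dots+d_j^2)^{1/2}\big|\leq2K\sum_{l\leq j}y_l\xi_l.
\end{equation}

\emph{Step 2: counting.} For fixed $z$ the order $i_1,\dots,i_j$ is deterministic, so independence gives $\Ex[e^{\xi_l}\mid X_{i_1},\dots,X_{i_{l-1}}]\leq2$. Thus $\Ex e^{\xi_1+\dots+\xi_j}\leq2^j$, and by Markov's inequality
\begin{equation}\label{eq:markov}
\Prob\Big[\sum_{l\leq j}(\xi_l-b_l)>t\Big]
\leq e^{-t}\Big(\frac29\Big)^j\Big(\frac{j!}{N^j}\Big)^2.
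\end{equation}
Choosing signs, support and moduli, we see that $G_k$ has $2^j\binom Nj\binom kj\leq2^j(N^j/j!)^2$ elements with exactly $j$ nonzero entries. The union of the events in \eqref{eq:markov} over all nonzero $z\in G_k$ therefore has probability at most $e^{-t}\sum_{j\geq1}(4/9)^j<e^{-t}$. Assume from now on that none of them occurs.

\emph{Step 3: summation by parts.} For $h\leq j$, the restriction of $z$ to $\{i_1,\dots,i_h\}$ again belongs to $G_k$, and it has the same $\xi_1,\dots,\xi_h$. Hence $\sum_{l\leq h}(\xi_l-b_l)\leq t$ for \emph{every} $h\leq j$. With $y_{j+1}=0$ we obtain
\[
\sum_{l\leq j}y_l(\xi_l-b_l)
=\sum_{h\leq j}(y_h-y_{h+1})\sum_{l\leq h}(\xi_l-b_l)
\leq ty_1\leq t\|z\|_2.
\]
Moreover, with $L=\log(3N/k)\geq1$,
\[
\sum_{l\leq j}b_l^2\leq4\int_0^k\log^2\frac{3N}{r}\,dr=4k(L^2+2L+2)\leq20kL^2.
\]
By Cauchy--Schwarz, $\sum_ly_l\xi_l\leq(t+5\sqrt kL)\|z\|_2$. Insert this into \eqref{eq:pyth}.
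\end{proof}

The passage to real vectors is the sampling argument of \cite{Oli} and \cite[Lemma 2.7]{LM}, with the hypothesis restricted to the vectors that it actually produces.

\begin{lem}\label{lem:maurey}
Let $\lambda,\beta>0$. Suppose that $\|X_i\|\leq\beta$ for all $i$ and that $\|\Phi z\|\geq\lambda\|z\|_2$ for all $z\in G_k$. Then
\[
\lambda\|v\|_2\leq\|\Phi v\|+\frac{\beta}{\sqrt k}\|v\|_1\qquad\text{for all } v\in\R^N.
\]
\end{lem}

\begin{proof}
By homogeneity we may assume $\|v\|_1=k$. Keep the $X_i$ fixed, and let $z$ be the sum of $k$ independent random vectors, each equal to the signed basis vector $\sgn(v_i)e_i$ with probability $|v_i|/k$. Then $z\in G_k$ and $\Ex z=v$. Since variances of independent summands add,
\[
\lambda^2\|v\|_2^2\leq\lambda^2\Ex\|z\|_2^2\leq\Ex\|\Phi z\|^2\leq\|\Phi v\|^2+k\beta^2.
\]
Take square roots and use $\sqrt k=\|v\|_1/\sqrt k$.
\end{proof}

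We now apply both statements to the traceless parts of the matrices $a_ia_i^*$.

\begin{thm}\label{thm:nsp}
Assume Model~\ref{model}, $n\geq2$ and \eqref{eq:hyp}. With probability at least $1-3e^{-\alpha n}$, the bounds \eqref{eq:norm} hold and $\A$ has the $\ell^2$-NSP of order $s$ for $\|\cdot\|_\fro$ with $\rho=1/4$ and $\tau=5/(2n)$.
\end{thm}

\begin{proof}
Let $H$ be the space of traceless Hermitian matrices with the Frobenius norm, and let
\[
X_i=a_ia_i^*-\frac{\|a_i\|_2^2}{n}\Id_n
\]
be the orthogonal projection of $a_ia_i^*$ onto $H$. Then
\begin{equation}\label{eq:proj}
\|\Phi v\|_\fro\leq\|\A(v)\|_\fro,\qquad
\|X_i\|_\fro=\sqrt{1-1/n}\,\|a_i\|_2^2.
\end{equation}
For a unit vector $U\in H$ we have $\langle X_i,U\rangle=a_i^*Ua_i$, $\tr U=0$ and $\|U\|_o\leq1$. As $\min\{t^2,t\}\geq t-1$ and $2e^c\leq6$, inequality \eqref{eq:hw} gives $\Prob[\,|\langle X_i,U\rangle|>Kr\,]\leq6e^{-7r}$ for $r\geq0$. Therefore
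\[
\Ex\exp(|\langle X_i,U\rangle|/K)\leq1+\int_0^\infty6e^{-6r}\,dr=2.
\]

So Proposition~\ref{prop:int} applies. We use it with $t=\alpha n$ and $k=121s\leq121\alpha m\leq N$. Put $\Lambda=\log(eN/(\alpha m))\geq1$ and $\mu=s/(\alpha m)$. Then $\sqrt\mu\,\Lambda\leq1$ by \eqref{eq:hyp}, and $\sqrt\mu\log(1/\mu)\leq2/e<1$. Since $\log(3N/k)\leq\log(eN/s)=\Lambda+\log(1/\mu)$,
\[
\sqrt k\log\frac{3N}{k}\leq11\sqrt{\alpha m}\,\sqrt\mu\Big(\Lambda+\log\frac1\mu\Big)
\leq22\sqrt{\alpha m}\leq32\sqrt\alpha\,n.
\]
It follows that $\Delta\leq322K\sqrt\alpha\,n\leq n/10$.

With probability at least $1-3e^{-\alpha n}$, the conclusions of Lemma~\ref{lem:norm} and Proposition~\ref{prop:int} both hold. On this event \eqref{eq:proj} and $n\geq2$ give $0.6\,n\leq\|X_i\|_\fro\leq1.1\,n$, and hence $\|\Phi z\|_\fro\geq\frac n2\|z\|_2$ on $G_k$. Lemma~\ref{lem:maurey} with $\lambda=n/2$ and $\beta=1.1\,n$ now shows that
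\[
\|v\|_2\leq\frac2n\|\A(v)\|_\fro+\frac{\|v\|_1}{5\sqrt s}\qquad\text{for all } v\in\R^N.
\]
For $|S|\leq s$, insert $\|v\|_1\leq\sqrt s\|v\|_2+\|v_{S^c}\|_1$ and rearrange:
\[
\|v_S\|_2\leq\|v\|_2\leq\frac{\|v_{S^c}\|_1}{4\sqrt s}+\frac{5}{2n}\|\A(v)\|_\fro.\qedhere
\]
\end{proof}

\subsection{Proof of the Recovery Guarantee for Model~\ref{model}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Theorem~\ref{thm:nsp}. By \eqref{eq:norm}, the $\mathcal M^+$-criterion holds with $T=\Id_n$, $\kappa\leq11/9$ and $\theta\leq10/(9\sqrt n)$. As $\rho=1/4$, we have $\kappa\rho<1$ and $\kappa/(1-\kappa\rho)\leq44/25$. So Theorem~\ref{thm:det} applies with $q=2$, and
\[
C'\kappa\leq5.28,\qquad D'\kappa\leq10.56,\qquad
\tau+\frac{\theta}{\sqrt s}\leq\frac{10}{9n}\Big(\frac94+\sqrt{\frac ns}\Big).
\]
Since $10.56\cdot10/9<12$, this proves \eqref{eq:main}. The event does not depend on $x$, $E$ or $p$.
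\end{proof}

\appendix[The Hanson--Wright Inequality]

\begin{thm}[{\cite[Theorem 1.1]{RV}}]
There is an absolute constant $c'>0$ with the following property. If $g\in\R^d$ has independent centered entries with $\|g_l\|_{\psi_2}\leq\psi_2$, then for every nonzero $M\in\R^{d\times d}$ and every $t\geq0$,
\[
\Prob\big[\,|g^\top Mg-\Ex\,g^\top Mg|>\psi_2^2t\,\big]
\leq2\exp\Big(-c'\min\Big\{\frac{t^2}{\|M\|_\fro^2},\frac{t}{\|M\|_o}\Big\}\Big).
\]
\end{thm}

To obtain \eqref{eq:hw} for a Hermitian matrix $Z$, take
\[
g=\begin{pmatrix}\re a_i\\ \im a_i\end{pmatrix},\qquad
M=\begin{pmatrix}\re Z&-\im Z\\ \im Z&\re Z\end{pmatrix}.
\]
Then $g^\top Mg=a_i^*Za_i$, with mean $\frac12\tr M=\tr Z$. Furthermore $\|M\|_\fro^2=2\|Z\|_\fro^2$ and $\|M\|_o=\|Z\|_o$. So \eqref{eq:hw} holds with $c=\min\{1,c'/2\}$.

\end{document}
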